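\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}

\title{Stochastic Particle-Optimization Sampling and a Short Proof\\ of Its Non-Asymptotic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic particle-optimization sampling (SPOS) adds a Langevin step to Stein variational gradient descent. For strongly log-concave targets, Zhang, Zhang, Carin and Chen bounded its 1-Wasserstein error by passing through a continuous-time particle system and a nonlinear PDE. We give an elementary proof that uses neither. We couple the iterates to independent Langevin diffusions in equilibrium, for which Stein's identity makes the interaction small, and then solve one scalar recursion. The resulting bound holds in the 2-Wasserstein distance and stays bounded as the numbers of particles and iterations grow. It implies the fixed-stepsize theorem of Zhang et al.\ as stated. We show that their decreasing-stepsize variant has an incorrect factor $2$ in its exponent, and prove it with this factor removed.
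\end{abstract}

\section{Introduction}

Two widely used methods for large-scale Bayesian sampling are stochastic gradient Langevin dynamics (SGLD) \citep{WT} and Stein variational gradient descent (SVGD) \citep{LW}. The first follows a noisy gradient descent. The second moves $M$ particles that interact through a kernel. \citet{ZZCC} combined the two updates into stochastic particle-optimization sampling (SPOS). Their main result bounds the distance between the target and the law of a particle after $T$ iterations. It is stated for a fixed stepsize (their Theorem~9), with a variant for decreasing stepsizes (their Theorem~10).

Their proof makes three comparisons: the algorithm with a system of interacting diffusions, this system with a nonlinear PDE, and the PDE with the target. It uses Girsanov's formula, a transportation inequality in dimension $Md$, and uniform moment bounds for three processes. The later analyses known to us are asymptotic \citep{PBS}, work in continuous time \citep{BK,YLLW}, or assume a bounded gradient \citep{ZZC}.

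\paragraph{Our contributions}
We replace the three comparisons by one.
\emph{i)} We couple the algorithm directly to $M$ independent stationary Langevin diffusions. This gives an explicit bound for general stepsizes and batch sizes (Theorem~\ref{thm:main}). The proof occupies Sections~\ref{sec:A} and~\ref{sec:B} of the Supplementary Material (SM). It takes from diffusion theory only that the Langevin diffusion exists and preserves the target.
\emph{ii)} We deduce the fixed-stepsize theorem of \citet{ZZCC} as stated (Theorem~\ref{thm:fixed}).
\emph{iii)} We show that the exponent in their decreasing-stepsize variant is too large (Proposition~\ref{prop:false}), and we prove the corrected statement (Theorem~\ref{thm:dec}).
Section~\ref{sec:related} of the SM compares the proofs and credits the ideas we borrow.

\section{Preliminaries}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm. For configurations $x,y\in(\R^d)^M$ and a random configuration $X$, put
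\[
\langle x,y\rangle_M\triangleq\frac1M\sum_{i=1}^M x_i\cdot y_i,\qquad
|x|_M^2\triangleq\langle x,x\rangle_M,\qquad
\|X\|^2\triangleq\E|X|_M^2 .
\]
A map from $\R^d$ to $\R^d$ acts on configurations particle by particle. The $p$-Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $(\E|\theta-\theta'|^p)^{1/p}$ over all couplings $\theta\sim\mu$, $\theta'\sim\nu$. In particular $W_1\le W_2$.

\subsection{Langevin dynamics and stochastic gradients}

The target is $\pi\propto e^{-U}$ on $\R^d$, denoted $\nu_\infty$ by \citet{ZZCC}. Its gradient field is a sum over data points, $F\triangleq\nabla U=\sum_{q=1}^NF_q$. Fix $\beta>0$ and put $\alpha\triangleq\beta^{-1}$. When $F$ is Lipschitz, the equation
\begin{equation}\label{eq:langevin}
\dd Y_t=-\alpha F(Y_t)\,\dd t+\sqrt{2\alpha}\,\dd\cW_t ,
\end{equation}
driven by a Brownian motion $\cW$, has a unique strong solution, and $\pi$ is invariant for it.

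At iteration $k$, the field $F$ is estimated by $G_k\triangleq\frac N{B_k}\sum_{q\in\mathcal I_k}F_q$. Here $\mathcal I_k$ is a fresh, uniformly random subset of $\{1,\dots,N\}$ of size $B_k\ge1$. Batch sizes are rounded up to integers, and $G_k=F$ if $B_k\ge N$.

\subsection{The Stein interaction}

For a kernel $K$, such as the RBF kernel $K(u)=\exp(-|u|^2/\eta^2)$, SVGD moves a configuration $x$ in the direction $-V(x)$, where
\begin{equation}\label{eq:V}
V_i(x)\triangleq\frac1M\sum_{j=1}^M\cK(x_i,x_j),\qquad
\cK(u,v)\triangleq K(u-v)F(v)-\nabla_v\big[K(u-v)\big].
\end{equation}

\section{Stochastic Particle-Optimization Sampling (SPOS)}

Let $\Theta_k=(\theta_k^{(1)},\dots,\theta_k^{(M)})$ be the particles at iteration $k$. Let $g_k$ be $\alpha F(\Theta_k)+V(\Theta_k)$ with $F$ replaced by $G_k$ in both terms. With stepsizes $h_k>0$ and independent standard Gaussian vectors $\xi_k\in(\R^d)^M$, the SPOS update is
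\begin{equation}\label{eq:spos}
\Theta_{k+1}=\Theta_k-h_kg_k+\sqrt{2\alpha h_k}\,\xi_k .
\end{equation}

\begin{assumption}\label{ass}
There are positive constants $m,L,L_K,L_{\nabla K}$ such that:
\begin{itemize}
\item[1.1] $F$ is $L$-Lipschitz, $F(0)=0$, and $(F(u)-F(v))\cdot(u-v)\ge m|u-v|^2$.
\item[1.2] $0\le K\le1$, $K$ is $L_K$-Lipschitz, and $\nabla K$ is $L_{\nabla K}$-Lipschitz.
\item[1.3] The initial particles are exchangeable and $\|\Theta_0\|<\infty$.
\item[1.4] Each $F_q$ is Lipschitz.
\end{itemize}
\end{assumption}

By 1.3, all particles have the same law $\mu_k$ at iteration $k$. By 1.4 and the formula for the variance of a sample mean, there is a $\sigma>0$ with
\begin{equation}\label{eq:var}
\E G_k(u)=F(u),\qquad \E|G_k(u)-F(u)|^2\le\sigma^2(1+|u|^2)/B_k .
\end{equation}

\begin{remark}
\emph{i)} Items 1.1--1.3 hold in the setting of Assumptions~1 and~3 of \citet{ZZCC}, with $m=m_F$ and $L=L_F$. Item 1.4 enters their proof through the minibatch variance lemma of \citet{XCZG}. As in their Theorem~7 and their moment bounds, the stepsizes must be small, with a threshold independent of $M$ and $T$.
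\emph{ii)} The term written $\nabla K(\theta^{(i)}-\theta^{(j)})$ in their update must be read as a gradient in $\theta^{(j)}$, as in \eqref{eq:V}. This agrees with their definition of $\cK$, and it is the sign for which their Proposition~1 (stationarity of the target) holds.
\end{remark}

\section{Non-Asymptotic Convergence Analysis}

\subsection{The coupling and its constants}

Put $t_k\triangleq h_0+\dots+h_{k-1}$. Let $Y_t\in(\R^d)^M$ consist of $M$ independent solutions of \eqref{eq:langevin}, with $Y_0\sim\pi^{\otimes M}$, independent of $\Theta_0$ and of the minibatches. Drive the algorithm by the same Brownian motions, so that $\sqrt{h_k}\,\xi_k=\cW_{t_{k+1}}-\cW_{t_k}$. Since $Y_t\sim\pi^{\otimes M}$ for all $t$,
\begin{equation}\label{eq:z}
W_1(\mu_k,\pi)\le W_2(\mu_k,\pi)\le z_k\triangleq\|\Theta_k-Y_{t_k}\| .
\end{equation}
We bound $z_k$ in terms of
\begin{align*}
r&\triangleq\sqrt{d/m}, & a&\triangleq L+2L_KLr+2L_{\nabla K}, & b&\triangleq2Lr+L_K,\\
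D&\triangleq r+\|\Theta_0\|, & \lambda&\triangleq m\alpha-a, & \kappa&\triangleq(1+\alpha)^2\sigma^2 .
\end{align*}

\subsection{Bounds on the interaction}

Because $F$ is unbounded, $V$ is in general not globally Lipschitz. It behaves almost like a Lipschitz map, however, when one of the two configurations is an exact sample from the target. At such a sample it nearly vanishes.

\begin{lemma}\label{lem:V}
Under Assumption~\ref{ass}, let $Y\sim\pi^{\otimes M}$ and let $X$ be any random configuration on the same probability space. Then
\[
\|V(X)\|\le a\|X-Y\|+\frac b{\sqrt M}.
\]
\end{lemma}

\subsection{Bounds on the iterates}

The Langevin drift contracts at rate $m\alpha$, and by Lemma~\ref{lem:V} the interaction reduces this rate by at most $a$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that $\lambda>0$ and that $h_k\le\bar h\triangleq\min\{m/(\alpha L^2),\,\lambda/(4\kappa)\}$ for all $k$. Then for all $M$ and $T$,
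\begin{equation}\label{eq:main}
W_2(\mu_T,\pi)\le z_T\le\frac b{\lambda\sqrt M}+De^{-\lambda t_T}
+\bigg(\sum_{k=0}^{T-1}\Big(A_1+\frac{A_2}{B_k}\Big)h_k^2\,e^{-\lambda(t_T-t_{k+1})/2}\bigg)^{1/2},
\end{equation}
where $A_1\triangleq9L^2d\alpha^3/\lambda$ and $A_2\triangleq\kappa\big(1+2(r+D+b/\lambda)^2\big)$.
\end{theorem}

\subsection{The overall bounds}

We now put \eqref{eq:main} in the forms given by \citet{ZZCC}. Let
\[
c_2\triangleq\frac{L+\frac52L_KLr+2L_{\nabla K}}m,\qquad
\lambda_1\triangleq\beta^{-1}m-L-2L_K .
\]
The threshold in their proof is this $c_2$ with $Lr$ replaced by a constant $H_\theta\ge Lr$. The condition $\beta^{-1}>c_2$ therefore covers their whole range of $\beta$.

\begin{theorem}[Fixed Stepsize]\label{thm:fixed}
Under Assumption~\ref{ass}, let $\beta^{-1}>c_2$, $h_k=h\le\bar h$ and $B_k=B\le N$. Then
\begin{equation}\label{eq:fixed}
W_1(\mu_T,\pi)\le\frac{c_1}{\sqrt M(\beta^{-1}-c_2)}
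+c_6Md^{\frac32}\beta^{-3}\big(c_4\beta^2B^{-1}+c_5h\big)^{\frac12}T^{\frac12}h^{\frac12}
+c_3e^{-2\lambda_1Th},
\end{equation}
with positive constants $c_1,\dots,c_6$ independent of $(M,T,h,B,\beta)$.
\end{theorem}

For $h_k=h_0/(k+1)$ and $B_k=B_0+[\log(k+1)]^{100/99}$, with $1\le B_0\le N$, consider the inequality
\begin{equation}\label{eq:dec}
W_1(\mu_T,\pi)\le\frac{c_1}{\sqrt M(\beta^{-1}-c_2)}+c_3e^{-\ell t_T}
+c_{10}\beta^{-3}Md^{\frac32}\Big(c_9h_0^3+\frac{c_7\beta^3h_0}{B_0}+c_8h_0^2\beta^2\Big)^{\frac12}.
\end{equation}
\citet{ZZCC} state it with $\ell=2\lambda_1$, and the $c_3$ in their proof does not depend on $\beta$. The factor $2$ comes from the proof of their Theorem~6, where $W_2$ is bounded by a mean squared distance with the square root omitted. Restoring the root gives $\ell=\lambda_1$.

\begin{theorem}[Decreasing Stepsize]\label{thm:dec}
Under Assumption~\ref{ass}, let $\beta^{-1}>c_2$.
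\begin{itemize}
\item[i)] If $h_0\le\bar h$, then \eqref{eq:dec} holds with $\ell=\lambda$ and constants independent of $(M,T,h_0,B_0,\beta)$.
\item[ii)] Suppose also, as \citet{ZZCC} do, that $K$ is the RBF kernel, that $\lambda_1>0$, and that the initial particles are independent with a bounded density $\nu_0$ satisfying $\int e^{|u|^2}\nu_0(u)\,\dd u<\infty$. Then \eqref{eq:dec} holds with $\ell=\lambda_1$ for all $h_0$ below a threshold independent of $(M,T)$. The constants are independent of $(M,T,h_0,B_0)$, and $c_3$ is also independent of $\beta$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:false}
Let $d=1$, $U(u)=u^2/2$ and $F_q=F/N$, and let the initial particles be independent with law $\mathcal N(1,1/4)$. Consider \eqref{eq:dec} with $\ell=2\lambda_1$ and constants independent of $(M,T,h_0)$. For any RBF kernel, no single $c_3$ makes it true for all small $\beta$. For $K\equiv1$ and any fixed small $\beta$, no constants make it true.
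\end{proposition}

\begin{remark}
\emph{i)} For a fixed stepsize, summing the geometric series in \eqref{eq:main} gives
\[
W_2(\mu_T,\pi)\le\frac b{\lambda\sqrt M}+De^{-\lambda Th}+\sqrt{3(A_1+A_2/B)\,h/\lambda}.
\]
This is much stronger than \eqref{eq:fixed}. Accuracy $\varepsilon$ is reached with $M=O(\varepsilon^{-2})$ and $T=O(\varepsilon^{-2}\log(1/\varepsilon))$, even when $B=1$. The growth of \eqref{eq:fixed} in $M$ and $T$ is thus due to the method of proof.
\emph{ii)} The factor $2$ does no harm in \eqref{eq:fixed}, because the middle term is already large by the time the exponential is small.
\emph{iii)} The rates $\lambda$ and $\lambda_1$ differ by a constant independent of $\beta$. Part ii) of Theorem~\ref{thm:dec} is included to match that constant. It is the only statement proved by a separate argument, a short entropy calculation, and nothing else depends on it.
\end{remark}

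\section{Conclusion}

The convergence of SPOS to a strongly log-concave target follows from a comparison with exact samples of that target. The mean-field limit never has to be constructed, and the only moments needed in advance are those of the target. The coupling requires the Langevin drift to dominate the interaction, as the original theorem does, so it does not cover the SVGD limit $\beta\to\infty$.

\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:V}}\label{sec:A}

Let $\theta\sim\pi$, and let $f$ be a $C^1$ function such that $f$ and $\nabla f$ grow at most polynomially. Since $\pi$ has Gaussian tails, integration by parts gives Stein's identity $\E[f(\theta)F(\theta)]=\E\nabla f(\theta)$. The choice $f=K(u-\cdot)$ yields
\begin{equation}\label{eq:stein}
\E\,\cK(u,\theta)=0\qquad\text{for every }u\in\R^d .
\end{equation}
Applying the identity to the coordinates of $\theta$ and of $|\theta|^2\theta$ gives $\E[\theta\cdot F(\theta)]=d$ and $\E[|\theta|^2\,\theta\cdot F(\theta)]=(d+2)\E|\theta|^2$. As $\theta\cdot F(\theta)\ge m|\theta|^2$,
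\begin{equation}\label{eq:mom}
\E|\theta|^2\le r^2,\qquad \E|\theta|^4\le3r^4 .
\end{equation}

\paragraph{The interaction at an exact sample}
Fix $i$. For $j\ne i$, \eqref{eq:stein} shows that $\cK(Y_i,Y_j)$ has mean zero given all particles other than $Y_j$. Hence the $M$ terms $\cK(Y_i,Y_j)$, including the one with $j=i$, are pairwise orthogonal in $L^2$. Each has norm at most $Lr+L_K$, because $|\cK(u,v)|\le L|v|+L_K$. Therefore
\begin{equation}\label{eq:VY}
\|V(Y)\|\le(Lr+L_K)/\sqrt M .
\end{equation}

\paragraph{Changing the configuration}
For configurations $x$ and $y$, put $\delta_{ij}\triangleq K(x_i-x_j)-K(y_i-y_j)$. Then
\begin{align*}
\cK(x_i,x_j)-\cK(y_i,y_j)={}&K(x_i-x_j)\big(F(x_j)-F(y_j)\big)\\
&+\big(\nabla K(x_i-x_j)-\nabla K(y_i-y_j)\big)+\delta_{ij}F(y_j).
\end{align*}
Average over $j$ and take $|\cdot|_M$ in $i$. The first two terms contribute at most $L|x-y|_M$ and $2L_{\nabla K}|x-y|_M$. By Cauchy--Schwarz, the third contributes at most $L|y|_M(M^{-2}\sum_{i,j}\delta_{ij}^2)^{1/2}$. Since $|\delta_{ij}|$ is bounded both by $1$ and by $L_K(|x_i-y_i|+|x_j-y_j|)$,
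\begin{align}
|V(x)-V(y)|_M&\le(L+2L_{\nabla K})|x-y|_M+L|y|_M\min\{1,\,2L_K|x-y|_M\}\label{eq:loc}\\
&\le a|x-y|_M+L\,(|y|_M-r)_+ .\label{eq:lip}
\end{align}
In the last step we split $|y|_M\le r+(|y|_M-r)_+$, and used the second entry of the minimum for $r$ and the first entry for the excess.

It remains to bound the excess at $y=Y$. By \eqref{eq:mom}, $|Y|_M^2$ has mean at most $r^2$ and variance at most $3r^4/M$. Using $(s-r)_+\le(s^2-r^2)_+/(2r)$ for $s\ge0$, we get
\[
\E(|Y|_M-r)_+^2\le\frac{\operatorname{Var}(|Y|_M^2)}{4r^2}\le\frac{r^2}M .
\]
So \eqref{eq:lip} gives $\|V(X)-V(Y)\|\le a\|X-Y\|+Lr/\sqrt M$. Adding \eqref{eq:VY} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:B}

\paragraph{One iteration}
Fix $k$. Write $h=h_k$ and $Z_k\triangleq\Theta_k-Y_{t_k}$, and let $\zeta_k\triangleq g_k-\alpha F(\Theta_k)-V(\Theta_k)$ be the minibatch error. The Brownian increments cancel between \eqref{eq:spos} and \eqref{eq:langevin}, leaving
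\[
Z_{k+1}=\Big[Z_k-\alpha h\big(F(\Theta_k)-F(Y_{t_k})\big)\Big]-hV(\Theta_k)
+\alpha\int_{t_k}^{t_{k+1}}\big(F(Y_s)-F(Y_{t_k})\big)\dd s-h\zeta_k .
\]
We bound the four terms in turn.
\begin{enumerate}
\item Since $\alpha h\le m/L^2\le1/L$, the map $u\mapsto u-\alpha hF(u)$ is $(1-m\alpha h)$-Lipschitz. Indeed, for smooth $U$ its Jacobian is symmetric with spectrum in $[0,1-m\alpha h]$, and the general case follows by mollifying $U$. So the first term has norm at most $(1-m\alpha h)z_k$.

\item By Lemma~\ref{lem:V}, the second term has norm at most $ahz_k+bh/\sqrt M$.

\item By stationarity and \eqref{eq:mom}, $\|Y_s-Y_{t_k}\|\le\alpha hLr+\sqrt{2\alpha hd}\le3\sqrt{\alpha hd}$, where we used $\alpha h\le m/L^2$ again. So the third term has norm at most $\rho\triangleq3L\sqrt d\,(\alpha h)^{3/2}$.

\item The error $\zeta_k$ has mean zero given $\Theta_k$ and the path $Y$, so it is orthogonal to the other three terms. Since $0\le K\le1$, we have $|\zeta_k|_M\le(1+\alpha)|G_k(\Theta_k)-F(\Theta_k)|_M$, and \eqref{eq:var} gives
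\begin{equation}\label{eq:zeta}
\|\zeta_k\|^2\le\kappa\big(1+\|\Theta_k\|^2\big)/B_k .
\end{equation}
\end{enumerate}
As $\|\Theta_k\|\le r+z_k$, these bounds combine to
\begin{equation}\label{eq:rec}
z_{k+1}^2\le\Big((1-\lambda h)z_k+\frac{bh}{\sqrt M}+\rho\Big)^2+\frac{\kappa h^2}{B_k}\big(1+(r+z_k)^2\big).
\end{equation}

\paragraph{Solving the recursion}
Let $u_k\triangleq b/(\lambda\sqrt M)+De^{-\lambda t_k}$ and $w_k\triangleq(z_k-u_k)_+$. Then $w_0=0$, because $z_0\le D$. Also $0<\lambda h<1$ and $(1-\lambda h)u_k+bh/\sqrt M\le u_{k+1}$. Insert $z_k\le u_k+w_k$ in \eqref{eq:rec}, and use $\sqrt{(u+s)^2+v}\le u+\sqrt{s^2+v}$ for $u,s,v\ge0$. This gives
\[
w_{k+1}^2\le\big((1-\lambda h)w_k+\rho\big)^2+\frac{\kappa h^2}{B_k}\big(1+(r+u_k+w_k)^2\big).
\]
By convexity of the square, the first term is at most
\[
(1-\lambda h)w_k^2+\frac{\rho^2}{\lambda h}=(1-\lambda h)w_k^2+A_1h^2 .
\]
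Since $u_k\le D+b/\lambda$, the second is at most $A_2h^2/B_k+2\kappa h^2w_k^2$. Finally $2\kappa h\le\lambda/2$, so
\[
w_{k+1}^2\le e^{-\lambda h_k/2}\,w_k^2+(A_1+A_2/B_k)\,h_k^2 .
\]
Iterating from $w_0=0$ and using $z_T\le u_T+w_T$ proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:fixed} and Theorem~\ref{thm:dec}\,i)}

Only a comparison of constants is needed. If $\alpha>c_2$, then $\alpha>1$ and $\lambda=m(\alpha-c_2)+L_KLr/2$. Hence the first term of \eqref{eq:main} is at most the first term of \eqref{eq:fixed} and of \eqref{eq:dec}, with $c_1=b/m$. The bound $\lambda\ge L_KLr/2$ also gives $A_1+A_2\le C_0d\alpha^3$, where $C_0$ depends only on $m,L,L_K,\sigma$ and $\|\Theta_0\|$. So the last term of \eqref{eq:main} is at most
\begin{equation}\label{eq:last}
\Big(C_0d\alpha^3\sum_{k<T}h_k^2\Big)^{1/2}.
\end{equation}

For a fixed stepsize, put $t=Th$, so that \eqref{eq:last} equals $(C_0d\alpha^3ht)^{1/2}$. If $m\alpha t\le1$, then $e^{2-2\lambda_1t}\ge1$. Otherwise $m\alpha tN/B\ge1$. In both cases
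\[
De^{-\lambda t}\le e^2De^{-2\lambda_1t}+D\,(m\alpha tN/B)^{1/2}.
\]
Since $M,d,\alpha\ge1$, inequality \eqref{eq:fixed} follows with $c_3=e^2D$, $c_4=D^2mN$, $c_5=C_0$ and $c_6=\sqrt2$.

For $h_k=h_0/(k+1)$ we have $\sum_kh_k^2\le2h_0^2$. So \eqref{eq:dec} holds with $\ell=\lambda$, $c_3=D$, $c_8=2C_0$ and $c_7=c_9=c_{10}=1$. The growth of $B_k$ is not needed here. \qed

\section{Proof of Theorem~\ref{thm:dec}\,ii)}\label{sec:entropy}

Let $\Pi\triangleq\pi^{\otimes M}$, and write $I(p)\triangleq\int|\nabla\log(p/\Pi)|^2p$ for the relative Fisher information of a density $p$. We use two standard facts.
\begin{itemize}
\item[(a)] \citep{BE,OV}. If $\Pi$ is $m$-strongly log-concave, then $m^2W_2(p,\Pi)^2\le2m\,\KL(p\|\Pi)\le I(p)$.
\item[(b)] (The interpolation identity of \citealp{VW}; for a random drift see \citealp{BCESZ}.) Let $(X_0,g)$ be square integrable and independent of a Brownian motion $\cW$. Let $p_s$ be the density of $X_s=X_0-sg+\sqrt{2\alpha}\,\cW_s$, with $\KL(p_0\|\Pi)<\infty$, and put $S_s=\nabla\log(p_s/\Pi)(X_s)$. Then
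\[
\frac{\dd}{\dd s}\KL(p_s\|\Pi)=-\alpha\,\E|S_s|^2+\E\big[(\alpha F(X_s)-g)\cdot S_s\big].
\]
\end{itemize}
Below, $h_0\le1$, and $C$ denotes constants independent of $M$, $k$, the stepsizes and the batch sizes.

\paragraph{Fourth moments}
Condition on $\Theta_k=x$, and write $h=h_k$ and $v=\Theta_{k+1}-x$. We have $|g_k|_M\le C(1+|x|_M)$ and $\langle x,\E g_k\rangle_M\ge\lambda_1|x|_M^2-L_K|x|_M$. Take expectations in
\[
|x+v|_M^4\le|x|_M^4+4|x|_M^2\langle x,v\rangle_M+8|x|_M^2|v|_M^2+3|v|_M^4 .
\]
For small $h_0$, Young's inequality then gives
\[
\E|x+v|_M^4\le(1-4\lambda_1h+Ch^2)|x|_M^4+Ch(1+|x|_M^3)\le(1-\lambda_1h)|x|_M^4+Ch .
\]
Hence $\sup_k\E|\Theta_k|_M^4\le C$.

\paragraph{One iteration}
Apply (b) on $[0,h_k]$ with $X_0=\Theta_k$ and $g=g_k$. Put $H\triangleq\KL(p_s\|\Pi)/M$ and $R_s\triangleq\alpha F(X_s)+V(X_s)-g_k$. Then
\begin{equation}\label{eq:H}
H'=-\alpha\|S_s\|^2+\E\langle R_s,S_s\rangle_M-\E\langle V(X_s),S_s\rangle_M .
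\end{equation}
By \eqref{eq:loc}, $|R_s|_M\le C(1+|\Theta_k|_M)|X_s-\Theta_k|_M+|\zeta_k|_M$. Also $\E|X_s-\Theta_k|_M^4\le Ch_k^2$. Cauchy--Schwarz and \eqref{eq:zeta} give $\|R_s\|^2\le C(h_k+1/B_k)$. So the middle term of \eqref{eq:H} is at most $(L/m)\|S_s\|^2+C(h_k+1/B_k)$.

The field $V$ is locally Lipschitz, and it and its divergence grow at most linearly. Integration by parts therefore turns the last term of \eqref{eq:H}, with its sign, into $M^{-1}\E[(\operatorname{div}V-F\cdot V)(X_s)]$. Write $K(u)=\E_\omega e^{\mathrm i\omega\cdot u}$ with $\omega\sim\mathcal N(0,2\eta^{-2}I_d)$. Differentiating \eqref{eq:V} gives, for almost every $x$,
\[
(\operatorname{div}V-F\cdot V)(x)=\frac1M\sum_{j}\big(\Delta U(x_j)-\Delta K(0)\big)
-\frac1M\,\E_\omega\Big|\sum_je^{\mathrm i\omega\cdot x_j}\big(F(x_j)-\mathrm i\omega\big)\Big|^2 .
\]
Indeed, the $(i,j)$ term of the expected square is $K\,F(x_i)\cdot F(x_j)+\nabla K\cdot(F(x_i)-F(x_j))-\Delta K$, with the kernel evaluated at $x_i-x_j$. The right side is at most $d(L+2\eta^{-2})$.

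By (a), $\|S_s\|^2\ge2mH$. Since $m\alpha-L\ge\lambda_1>0$, we conclude that
\[
H'\le-2\lambda_1H+C\big(M^{-1}+h_k+B_k^{-1}\big).
\]

\paragraph{Summing over iterations}
Initially $H=\KL(\nu_0\|\pi)$, which is finite because $\nu_0$ is bounded and has a second moment. The series $\sum_{n\ge2}n^{-1}(\log n)^{-100/99}$ converges, so $\sum_kh_k(h_k+B_k^{-1})\le Ch_0$. Gronwall's lemma and (a) give
\[
W_2(\mu_T,\pi)^2\le\frac1MW_2\big(\mathrm{Law}(\Theta_T),\Pi\big)^2
\le\frac2m\KL(\nu_0\|\pi)\,e^{-2\lambda_1t_T}+\frac CM+Ch_0 .
\]
Take square roots and use $h_0\le Nh_0/B_0$. This proves \eqref{eq:dec} with $\ell=\lambda_1$ and any $c_3\ge(2\KL(\nu_0\|\pi)/m)^{1/2}$. \qed

\section{Proof of Proposition~\ref{prop:false}}

Here $m=L=1$, and Assumptions~1 and~3 of \citet{ZZCC} hold for both kernels. Fix a large $\alpha$ and a time $t>0$. Let $M\to\infty$ with $h_0=M^{-3}$, and let $T$ be the first index with $t_T\ge t$. The right side of \eqref{eq:dec} then tends to $c_3e^{-2\lambda_1t}$.

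The left side is at least $|n_T|$, where $n_k\triangleq\E\theta_k^{(1)}$. These means satisfy
\[
n_0=1,\qquad n_{k+1}=(1-\alpha h_k)n_k-h_k\,\E V_1(\Theta_k).
\]
By exchangeability, Lemma~\ref{lem:V} and Theorem~\ref{thm:main}, $|\E V_1(\Theta_k)|\le aDe^{-(\alpha-a)t_k}+o(1)$, uniformly in $k$. Unrolling the recursion and passing to the limit in the Riemann sum gives
\[
\liminf n_T\ge e^{-\alpha t}-aD\int_0^te^{-\alpha(t-s)}e^{-(\alpha-a)s}\,\dd s
=e^{-\alpha t}\big(1-D(e^{at}-1)\big).
\]
Choose $t$ so that $D(e^{at}-1)=1/2$. This choice does not depend on $\alpha$. Then \eqref{eq:dec} forces $c_3\ge\frac12e^{(\alpha-2-4L_K)t}$, which is unbounded as $\beta\to0$.

If $K\equiv1$, then $\E V_1(\Theta_k)=n_k$, so $n_T\to e^{-(\alpha+1)t}$ for every $t$. When $\alpha>3+4L_K$ we have $\alpha+1<2\lambda_1$, and \eqref{eq:dec} fails for large $t$ whatever $c_3$ is. \qed

\section{Comparison with Related Work}\label{sec:related}

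We use no lemma of \citet{ZZCC}. Lemma~\ref{lem:V} and the recursion \eqref{eq:rec} replace their Theorems~5--8 and the three moment bounds behind them. There are three main differences.
\begin{itemize}
\item The reference process is stationary. Its law is known, so there is no nonlinear equation to solve, and its moments come from Stein's identity.
\item The discretization error is measured in the norm in which the dynamics contracts. Their passage through relative entropy on $\R^{Md}$ is what introduces the factors $M$ and $T^{1/2}$.
\item The product of the unbounded field $F$ with a kernel difference is handled by \eqref{eq:lip}. Their treatment of this product takes the reference particles to be identical, whereas their fluctuation estimate needs them to be independent. \citet{ZZC} assume that $F$ is bounded, which on $\R^d$ is incompatible with strong convexity.
\end{itemize}

The closest recent work is by \citet{BK}. They prove convergence to the target and uniform-in-time propagation of chaos for every $\beta$ under a log-Sobolev inequality, which is a wider regime than ours. Their results concern continuous time and exact gradients, and so do not give \eqref{eq:fixed}. They also use a synchronous coupling, to copies of the nonlinear process. A random coefficient like $|y|_M$ in \eqref{eq:loc} appears there, and they control it by exponential moment estimates. \citet{YLLW} likewise use exponential moments, for continuous-time systems on graphs. \citet{PBS} treat the discrete algorithm and obtain convergence without rates.

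Several ingredients of our proof are borrowed. Coupling a discrete chain to a stationary Langevin diffusion is the method of \citet{DM} and \citet{DK}. The latter also treat gradient noise by orthogonality and solve a recursion similar to \eqref{eq:rec}. The variance bound \eqref{eq:VY} is the classical calculation of propagation of chaos \citep{Sz,Mal}, and \eqref{eq:stein} is the identity on which SVGD is built \citep{LW}. Truncating a locally Lipschitz interaction is a familiar device; see \citet{BCC}. Section~\ref{sec:entropy} is a discrete-time version of the entropy calculation of \citet{BBG} and \citet{BK}. What we add is Lemma~\ref{lem:V}, which allows the single-chain Langevin argument to be applied directly to SPOS.

\end{document}
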